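# A Short Convergence Proof for a Secant-Type Method for Subanalytic Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in f(x)+g(x)+F(x)$ in $\mathbb R^n$, where $f$ is locally Lipschitz and subanalytic, $g$ has bounded second order divided differences and $F$ has closed graph. Cabuzel and Piétrus proved that, if a partial linearization is metrically regular at a solution with a small enough constant, then a Newton–secant method admits superlinearly convergent iterates from all nearby starting points. We give a simpler proof of this theorem, with the same assumptions and the same error estimate. The Newton remainder of $f$ is estimated by the ordinary chain rule along one analytic arc, and each iterate is found by minimizing a continuous function on a compact set. No fixed point, perturbation or semismoothness theorem is invoked.

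## 1 Introduction

This note concerns variational inclusions

$$0\in f(x)+g(x)+F(x),\tag{1}$$

where $f,g:\mathbb R^n\to\mathbb R^n$ are functions and $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is a set-valued map. One way to solve (1) is to apply Newton's method to $f$ and the secant method to $g$. This was studied by Cătinaş [3] for equations and by Geoffroy and Piétrus [10] for inclusions with smooth $f$. Cabuzel and Piétrus [2, Theorem 3] treated locally Lipschitz subanalytic $f$, and theirs is the theorem we reprove.

The proof in [2] rests on two imported results. The first is the estimate of Bolte, Daniilidis and Lewis [1] for the Newton remainder of a subanalytic map. The second is the set-valued fixed point theorem of Dontchev and Hager [8], which is applied once metric regularity has been converted into the pseudo-Lipschitz property of the inverse. A perturbation theorem of Lyusternik–Graves type can replace the second result, as is done in [6] for a related method, but the construction of the iterate then moves into the proof of that theorem. We replace both results by short direct arguments.

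For the remainder, the closest work is the short proof of semismoothness by Davis and Drusvyatskiy [7], from which we take the idea of following a curve of nearly worst points on small spheres. Their proof needs a chain rule for Clarke Jacobians, which comes from stratifications and a projection formula, and it gives a remainder $o(\|x-x^*\|)$. The exponent required here is obtained in [1] from a Puiseux expansion. We select the curve among the points where $f$ is differentiable, so the ordinary chain rule suffices. We also select it as an analytic arc in the graph of $f$, so its order of vanishing gives the exponent at once. That semismoothness can be tested at points of differentiability is known from Sun and Sun [13].

For the existence of the next iterate, we minimize over the graph of $F$ the distance to the solution plus a multiple of the residual. This is a finite-dimensional form of the variational arguments of regularity theory (see Ioffe [12]), with compactness in place of Ekeland's principle. It gives the iterate and its error bound together, without an inner iteration.

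Section 2 contains the definitions and the estimates for $g$ and $f$. Section 3 states and proves the theorem, then treats some variants.

## 2 Preliminary Results

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms, and $B_r(x)$ for the closed ball with center $x$ and radius $r$. Another norm on $\mathbb R^n$ would only change the constant and the neighborhood in Lemma 2.

### 2.1 Divided Differences

**Definition 1.** *First and second order divided differences of $g$ are operators $[x,y,g]\in\mathcal L(\mathbb R^n,\mathbb R^n)$ and $[x,y,z,g]\in\mathcal L(\mathbb R^n,\mathcal L(\mathbb R^n,\mathbb R^n))$ such that, for distinct $x,y,z$,*

$$[x,y,g](y-x)=g(y)-g(x),\qquad [x,y,z,g](z-x)=[y,z,g]-[x,y,g].$$

*Where $g$ is differentiable, one sets $[x,x,g]=\nabla g(x)$.*

The next estimate is the usual one. We include the case of coinciding points, since iterates need not be distinct.

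**Lemma 1.** *If $\|[x,y,z,g]\|\le K_2$ on an open set $U$, then for all $u,v,x,x'\in U$,*

$$\|g(x)-g(x')-[u,v,g](x-x')\|\le K_2\big(\|x-u\|+\|x'-v\|\big)\|x-x'\|.\tag{2}$$

*Proof.* For four distinct points, apply to $x-x'$ the identity

$$[x,x',g]-[u,v,g]=[u,v,x,g](x-u)+[v,x,x',g](x'-v).$$

Letting $x'\to x$ in (2) shows that $g$ is continuous, so (2) holds for all $x,x'$ whenever $u\ne v$.

Now fix $v$ and $w\neq v$ in $U$. As $u\to v$ with $u\ne v$, the operators $[u,v,g]=[v,w,g]-[u,v,w,g](w-u)$ stay bounded, so they have a cluster point $T$. Then (2) holds for $u=v$ with $T$ in place of $[v,v,g]$. Taking $x'=v$ shows that $g$ is differentiable at $v$ with $\nabla g(v)=T$, that is, $T=[v,v,g]$. ∎

### 2.2 Subanalytic Sets and Functions

A set is *semianalytic* if, near each point of the ambient space, it is a finite union of sets given by finitely many analytic equations and inequalities. It is *subanalytic* if it is locally the projection of a bounded semianalytic set. A function is subanalytic if its graph is. We use two foundational facts; see [9, 11], or [14, Theorems 1.8.8 and 2.1.4, Lemma 2.2.3].

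- **Stability.** A set defined from bounded subanalytic sets and polynomial inequalities, using finitely many Boolean operations and quantifiers over real variables, is subanalytic.
- **Curve selection.** If $W\subset\mathbb R^N$ is subanalytic and $0\in\overline W$, there is an analytic map $w:(-\varepsilon,\varepsilon)\to\mathbb R^N$ with $w(0)=0$ and $w(t)\in W$ for $0<t<\varepsilon$.

A locally Lipschitz function is differentiable on a dense set, by Rademacher's theorem.

**Definition 2** ([5]). *The Clarke Jacobian $\partial^\circ f(v)$ of a locally Lipschitz function $f$ is the convex hull of all limits of sequences $\nabla f(z_j)$, where $z_j\to v$ and $f$ is differentiable at $z_j$.*

The following statement is due to Bolte, Daniilidis and Lewis [1]. We prove it from the two facts above.

**Lemma 2.** *Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and subanalytic, and let $x^*\in\mathbb R^n$. There are $C_*>0$ and a rational $\gamma\in(0,1]$ such that, for all $v$ near $x^*$ and all $A\in\partial^\circ f(v)$,*

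$$\|f(v)-f(x^*)-A(v-x^*)\|\le C_*\|v-x^*\|^{1+\gamma}.\tag{3}$$

*Proof.* We may assume that $x^*=0$ and $f(0)=0$. Let $f$ be $K$-Lipschitz on $B_r(0)$, and let $D$ be the set of points $y$ with $0<\|y\|<r$ at which $f$ is differentiable. Put $e(y)=\|f(y)-\nabla f(y)y\|$ for $y\in D$, and

$$W=\big\{(y,f(y)):\ y\in D,\ \ e(z)\le 2e(y)\text{ for all }z\in D\text{ with }\|z\|=\|y\|\big\}.$$

The set $W$ is subanalytic by stability, since the derivative is defined by an $\varepsilon$–$\delta$ formula. As $e$ is bounded, every sphere centered at $0$ that meets $D$ contains a point $y$ with $(y,f(y))\in W$. Hence $0\in\overline W\setminus W$.

Curve selection gives an analytic arc $w(t)=(y(t),p(t))$ with $w(0)=0$ and $w(t)\in W$ for $t>0$. Write $w(t)=ct^m+\cdots$ with $c\ne0$ and $m\ge1$. Then $w-\frac tm w'=O(t^{m+1})$. For $t>0$ we have $p=f(y)$, and the chain rule gives $p'=\nabla f(y)y'$. Since $\|\nabla f(y)\|\le K$,

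$$f(y)-\nabla f(y)y=\Big(p-\frac tm p'\Big)-\nabla f(y)\Big(y-\frac tm y'\Big)=O(t^{m+1}).$$

Moreover $\|w\|\le(1+K)\|y\|$, so $t^m=O(\|y(t)\|)$. With $\gamma=1/m$, there are therefore $C_*,t_0>0$ such that

$$2e(y(t))\le C_*\|y(t)\|^{1+\gamma}\qquad(0<t\le t_0).$$

On this interval $\|y(t)\|$ takes all small positive values. By the definition of $W$, it follows that $e(z)\le C_*\|z\|^{1+\gamma}$ for all small $z\in D$. Taking limits $z\to v$, and then convex combinations of the limiting matrices, gives (3) for small $v\neq0$. The case $v=0$ is trivial. ∎

### 2.3 Metrically Regular Maps

**Definition 3.** *A set-valued map $P$ is metrically regular around $(x^*,0)\in\operatorname{graph}P$ with constant $L$ if there are $a,b>0$ such that*

$$\operatorname{dist}(x,P^{-1}(z))\le L\operatorname{dist}(z,P(x))\qquad\text{for all }x\in B_a(x^*),\ z\in B_b(0).\tag{4}$$

Here $P^{-1}(z)=\{x: z\in P(x)\}$. We need nothing about metric regularity beyond this definition.

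## 3 The Secant-Type Method

### 3.1 Description of the Method and Assumptions

Given $x_0$ and $x_1$, the method seeks, for $k\ge1$, a point $x_{k+1}$ such that

$$0\in f(x_k)+g(x_k)+\big(A_k+[x_{k-1},x_k,g]\big)(x_{k+1}-x_k)+F(x_{k+1}),\qquad A_k\in\partial^\circ f(x_k).\tag{5}$$

Let $x^*$ be a solution of (1) and $\Omega$ a neighborhood of $x^*$. The following are the assumptions $(\mathcal H21)$–$(\mathcal H24)$ of [2].

- $(\mathcal H1)$ $f$ is locally Lipschitz and subanalytic, and $K_1$ bounds $\|A\|$ for $A\in\partial^\circ f(x)$, $x\in\Omega$.
- $(\mathcal H2)$ $g$ is differentiable at $x^*$.
- $(\mathcal H3)$ $\|[x,y,z,g]\|\le K_2$ for $x,y,z\in\Omega$.
- $(\mathcal H4)$ $F$ has closed graph and, for every $A_*\in\partial^\circ f(x^*)$, the map
$$P(x)=f(x^*)+A_*(x-x^*)+g(x)+F(x)$$
is metrically regular around $(x^*,0)$ with constant $L$, where $2L(2K_2+K_1)<1$.

### 3.2 Convergence Analysis

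**Theorem 1** ([2, Theorem 3]). *Let $x^*$ solve (1) and assume $(\mathcal H1)$–$(\mathcal H4)$. There are $C_*>0$ and a rational $\gamma>0$ such that, for every*

$$C>\frac{L(C_*+K_2)}{1-2L(2K_2+K_1)},\tag{6}$$

*there is $\delta>0$ with the following property. For all $x_0,x_1\in B_\delta(x^*)$, there is a sequence satisfying (5) which converges to $x^*$ and for which*

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|\max\big\{\|x_k-x^*\|^\gamma,\ \|x_{k-1}-x^*\|\big\}\qquad(k\ge1).\tag{7}$$

*At each step, $A_k$ may be any element of $\partial^\circ f(x_k)$.*

By translating the variable and moving the constant $f(x^*)$ into $F$, we may assume that $x^*=0$ and $f(0)=0$. Take $C_*$ and $\gamma$ from Lemma 2, and set

$$\mu=2K_1+4K_2,\qquad M=\frac{C}{C_*+K_2}.$$

Then (6) reads

$$L(1+M\mu)<M.\tag{8}$$

Fix $A_*\in\partial^\circ f(0)$ and put $h(x)=A_*x+g(x)$, so that $P=h+F$. Let $a,b$ be as in (4). Choose $\delta>0$ so small that $B_\delta(0)$ lies in the interior of $\Omega$, that (3) holds on $B_\delta(0)$, and that

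$$\delta\le\min\{1,a\},\qquad (\mu+1/M)\,\delta\le b,\qquad C\delta^\gamma\le\tfrac12.\tag{9}$$

The theorem reduces to the following statement about one step.

**Proposition 1.** *In this setting, let $u,v\in B_\delta(0)$ and $A\in\partial^\circ f(v)$, and put*

$$\ell(x)=f(v)+g(v)+(A+[u,v,g])(x-v).$$

*There is a point $x$ with $0\in\ell(x)+F(x)$ and*

$$\|x\|\le M\big(C_*\|v\|^{1+\gamma}+K_2\|u\|\|v\|\big)\le C\|v\|\max\{\|v\|^\gamma,\|u\|\}\le\tfrac12\|v\|.\tag{10}$$

*Proof.* The last two inequalities in (10) follow from the definition of $M$, from (9), and from $\delta\le\delta^\gamma$. Put $Z=h-\ell$. Then

$$\begin{aligned}
Z(0)&=\big(Av-f(v)\big)+\big(g(0)-g(v)-[u,v,g](0-v)\big),\\
Z(x)-Z(x')&=(A_*-A)(x-x')+\big(g(x)-g(x')-[u,v,g](x-x')\big).
\end{aligned}$$

By (2) and (3), for $x,x'\in B_\delta(0)$,

$$\|Z(0)\|\le C_*\|v\|^{1+\gamma}+K_2\|u\|\|v\|,\qquad \|Z(x)-Z(x')\|\le\mu\|x-x'\|.\tag{11}$$

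In particular $M\|Z(0)\|\le\delta$, and by (9) $Z$ maps $B_\delta(0)$ into $B_b(0)$.

The graph of $F$ is closed and contains $(0,-h(0))$. The continuous function

$$\varphi(x,y)=\|x\|+M\|\ell(x)+y\|$$

has compact sublevel sets, so it attains its minimum over this graph at some point $(x,y)$. Put $\rho=\|\ell(x)+y\|$. Comparison with $(0,-h(0))$ gives

$$\|x\|+M\rho\le M\|Z(0)\|\le\delta.\tag{12}$$

By (11), the point $x$ satisfies (10). It remains to show that $\rho=0$.

Suppose that $\rho>0$. The point $h(x)+y\in P(x)$ is at distance $\rho$ from $Z(x)$, so (4) gives $\operatorname{dist}(x,P^{-1}(Z(x)))\le L\rho$. By (8), there is $x'$ such that

$$Z(x)\in P(x')\qquad\text{and}\qquad(1+M\mu)\|x'-x\|<M\rho.$$

By (12), $x'\in B_\delta(0)$. The point $y'=Z(x)-h(x')$ belongs to $F(x')$, and $\ell(x')+y'=Z(x)-Z(x')$. Hence, by (11),

$$\varphi(x',y')\le\|x\|+(1+M\mu)\|x'-x\|<\|x\|+M\rho=\varphi(x,y).$$

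This contradicts minimality. ∎

*Proof of Theorem 1.* Given $x_{k-1},x_k\in B_\delta(0)$ and any $A_k\in\partial^\circ f(x_k)$, apply Proposition 1 with $(u,v,A)=(x_{k-1},x_k,A_k)$. It gives a point $x_{k+1}$ satisfying (5), (7) and $\|x_{k+1}\|\le\frac12\|x_k\|$. The construction therefore continues in $B_\delta(0)$, and $x_k\to0$. ∎

### 3.3 Some Variants

The same argument gives three related statements.

*A fixed first node.* Under the assumptions of Theorem 1, we may take $u=x_0$ at every step. This gives the regula falsi variant of [2], in which $x_0$ replaces $x_{k-1}$ in both (5) and (7).

*Newton's method.* If $g=0$, we may take $K_2=0$. The first inequality in (10) then gives $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{1+\gamma}$ for $C>LC_*/(1-2LK_1)$, which is [2, Theorem 1].

*Removing the smallness condition.* Keep $(\mathcal H1)$–$(\mathcal H4)$, except for the inequality $2L(2K_2+K_1)<1$. The conclusion of Theorem 1 still holds, for every $C>L(C_*+K_2)$. This follows from a compactness argument that is standard for nonsmooth Newton methods (compare [4]).

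Indeed, now $M>L$, so we can redefine $\mu>0$ to be small enough for (8). The set $\partial^\circ f(0)$ is compact and $\partial^\circ f$ is upper semicontinuous [5, Proposition 2.6.2]. Hence finitely many open balls of radius $\mu/2$, centered in $\partial^\circ f(0)$, cover $\partial^\circ f(v)$ for all small $v$. Take $a,b$ valid for all the centers. Choose $\delta$ as before, and also so small that this covering holds for $v\in B_\delta(0)$ and $4K_2\delta\le\mu/2$. In Proposition 1, let $A_*$ be a center with $\|A_*-A\|<\mu/2$. Then (11) holds with the new $\mu$, and the rest of the proof is unchanged.

## 4 Conclusion

The theorem of Cabuzel and Piétrus follows from a divided difference identity, the leading term of an analytic arc and one minimization. Beyond elementary analysis, the proof uses only Rademacher's theorem and the stability and curve selection properties of subanalytic sets. As in [2], the result is local and asserts the existence of a convergent sequence. When the subproblems (5) have several solutions, it makes no claim about arbitrary choices among them.
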